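# Duality Gaps as Sampling Thresholds for Two-Stage Stochastic Programs with Monotone Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general guarantees for sample-average approximation require a number of scenarios that is linear in the number $n$ of binary first-stage decisions. We ask what can be achieved with far fewer. We consider programs with linear first-stage cost, monotone recourse and inflation at most $\lambda$, and we allow unlimited computation. For every class of such programs closed under disjoint unions and substitute items, the best approximation ratio attainable from polylogarithmically many samples equals the worst-case Lagrangian duality gap of scenario decomposition. The lower bound is unconditional and uses private information retrieval. For every class closed under disjoint unions, scaling and idle items, the best ratio attainable from a sample size independent of $n$ equals a second, explicitly defined gap. For spanning trees with scenario-dependent second-stage costs, the two thresholds are $1+\ln\lambda$ and $\lambda$. For vertex cover, the size-independent threshold is $\min(\lambda,2)$.

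**Keywords:** stochastic integer programming • sample complexity • duality gap • private information retrieval

## 1. Introduction

In two-stage stochastic optimization, a planner buys some resources before the demand is known and buys the rest later at higher prices. The distribution is often available only through samples. The sample-average approximation (SAA) method optimizes over these samples, and its general guarantees require a sample size proportional to the number of binary decisions.

Baveja et al. (2023) improve the dependence of this sample size on the inflation factor $\lambda$ and the error $\epsilon$. They then ask whether $O((\lambda/\epsilon^2)\log(1/\delta))$ samples suffice for confidence $1-\delta$, a bound that does not involve the size of the problem. Behind their question lies a broader one: how good a decision can any method make from a sample that is much smaller than the problem?

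For a concrete case, consider buying a spanning tree when the later price of each edge is random and at most $\lambda$ times its present price. Buying nothing in advance is a $\lambda$-approximation. We show that no sample size independent of the graph guarantees a better ratio. Logarithmically many samples bring the ratio arbitrarily close to $1+\ln\lambda$, and no polylogarithmic number brings it lower. The number $1+\ln\lambda$ is the worst duality gap of scenario decomposition for this kind of recourse. Our main theorem says that the same identity holds for every class with two closure properties.

### 1.1. Two-Stage Programs with Monotone Recourse

Let $V$ be a set of $n$ *items* with costs $c_i>0$. For a vector $g$, write $g(S)=\sum_{i\in S}g_i$. A *scenario* is a function $q:2^V\to\mathbb R_{\ge0}$, where $q(S)$ is the optimal second-stage cost after buying $S$. Throughout, $\lambda\ge1$ is fixed and

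$$0\le q(S)-q(S\cup\{i\})\le\lambda c_i\qquad\text{for all }S,i. \tag{1}$$

This holds whenever unwanted items can be ignored and any item can be bought later at no more than $\lambda$ times its price. It implies the three assumptions of Charikar et al. (2005) and Baveja et al. (2023).

A *class* $\mathcal Q$ is a set of triples $(V,c,q)$ satisfying (1). An *instance* consists of $V$, $c$ and a finitely supported distribution $\pi$ on scenarios $q$ with $(V,c,q)\in\mathcal Q$. Its objective and optimal value are

$$f(S)=c(S)+\mathsf E_{q\sim\pi}[q(S)],\qquad Z^*=\min_{S\subseteq V}f(S).$$

An $N$-sample algorithm knows $\mathcal Q$, $V$ and $c$, sees $N$ independent scenarios in full, and outputs a set $\hat S$. It may be randomized, and its running time is unrestricted. It has *ratio* $\rho\ge1$ if $\mathsf E[f(\hat S)]\le\rho Z^*$. By (1), $f(\emptyset)\le\lambda Z^*$.

### 1.2. The Duality Gap

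For $x\in\mathbb R^V_{\ge0}$, define

$$\check q(x)=\min\{\mathsf E[q(S)]:\ S\text{ is a random set with }\Pr[i\in S]\le x_i\text{ for all }i\},$$

and put $F(x)=c\cdot x+\mathsf E_\pi[\check q(x)]$. On the unit cube, $\check q$ is the convex envelope of $q$.

The value $\min_xF(x)$ is the bound computed by scenario decomposition. That method gives each scenario its own copy of the first-stage decision and dualizes the requirement that the copies agree (Carøe and Schultz 1999). The *duality gap* $\gamma$ of $\mathcal Q$ is the least number $\gamma\ge1$ such that $Z^*\le\gamma\min_xF(x)$ for every instance.

## 2. Related Work and an Example of the Improvement

Sample bounds for two-stage programs are given by Kleywegt et al. (2002), Charikar et al. (2005), Shmoys and Swamy (2006) and Baveja et al. (2023). Cheng et al. (2026) compare the sample complexity of integer and continuous stochastic optimization. These bounds concern nearly optimal solutions. In contrast, boosted sampling (Gupta et al. 2004) obtains constant ratios from $O(\lambda)$ samples for problems with strict cost shares. We know of no earlier general characterization of the best ratio attainable from few samples.

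The algorithm behind our logarithmic upper bound is assembled from known ideas. A logarithmic dependence on dimension is familiar from mirror descent (Nemirovski et al. 2009). We use the multiplicative update of Cesa-Bianchi et al. (2007), Lagrangian cuts as in Zou et al. (2019), and a minimax passage from gaps to rounding as in Carr and Vempala (2002). Si Salem et al. (2024) also combine online learning on a relaxation with rounding. The main new contributions are the two lower bounds and the size-independent relaxation and algorithm.

Raghavendra (2008) and Vondrák (2013) turn gap instances into computational and oracle lower bounds. We follow that pattern for samples. The closest precedent for our use of codes is Briët et al. (2017), who relate locally decodable codes to the failure of uniform convergence for smooth functions. We need a construction that defeats every algorithm, stays inside a prescribed class, and preserves the whole gap. Its coding ingredient is the two-server protocol of Dvir and Gopi (2016).

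As an example of the savings, consider vertex cover. The black-box $(2+\epsilon)$-approximation of Byrka and Srinivasan (2018) uses a sample size polynomial in the input. We obtain this ratio from $O((\lambda/\epsilon^2)\ln(\lambda/\epsilon))$ samples. For $\lambda\ge2$, we also show that no size-independent sample gives a ratio below $2$, even to an algorithm that solves NP-hard problems exactly.

## 3. Main Results

In our setting, the earlier bound reads as follows.

**Theorem 1** (Baveja et al. 2023). *Let $\emptyset\in X\subseteq2^V$. SAA over $X$ with $O(\ln(|X|/\delta)\max[\lambda^2/\epsilon^2,\lambda/\epsilon^3])$ samples finds a $(1+\epsilon)$-approximate minimizer of $f$ over $X$ with probability at least $1-\delta$.*

For $X=2^V$, this is linear in $n$. Our upper bounds hold for every class, and each lower bound uses two of the following closure properties.

**Property 1** (Disjoint Unions). *$\mathcal Q$ is invariant under renaming items. If it contains $(V,c,q)$ and $(V',c',q')$ with $V\cap V'=\emptyset$, then it contains the triple on $V\cup V'$ with the same costs and recourse $q(S\cap V)+q'(S\cap V')$.*

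**Property 2** (Substitutes). *If $(V,c,q)\in\mathcal Q$ and $\varphi:V'\to V$ is onto, then $\mathcal Q$ contains the triple on $V'$ with costs $c_{\varphi(i)}$ and recourse $q(\varphi(S))$.*

**Property 3** (Scaling and Idle Items). *$\mathcal Q$ is closed under multiplying $c$ and $q$ by the same positive number, and under adding an item, of any positive cost, on which $q$ does not depend.*

Parallel edges and co-located facilities are examples of substitutes. Below, $K_1$ and $K_2$ are positive absolute constants.

**Theorem 2** (Polylogarithmic Samples). *Let $\epsilon\in(0,1/2]$.*

*(a) For every class, some algorithm with $\lceil K_1(\lambda/\epsilon^2)\ln(n\lambda/\epsilon)\rceil$ samples has ratio $(1+\epsilon)\gamma$ on all instances with at most $n$ items.*

*(b) Suppose that Properties 1 and 2 hold and $\rho<\gamma$. For all sufficiently large $n$, every algorithm with ratio $\rho$ on all instances with at most $n$ items uses at least*

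$$(\ln n)^{K_2\ln\ln n/\ln\ln\ln n}$$

*samples.*

A size-independent sample faces a further obstacle. It cannot identify a useful item if each scenario presents that item among many equally plausible alternatives. The next relaxation accounts for this.

A *plan* is a triple $(U,x,B)$. Here $U\subseteq V$ is a set of *named* items, $x\ge0$ is supported on $U$, and $B\ge0$ is a budget. Each scenario may spend the budget on unnamed items, but may buy at most a fraction $\eta\in(0,1]$ of any one of them:

$$h_q(U,x,B)=\min\{\check q(x+z):\ z\in[0,\eta]^{V\setminus U},\ c\cdot z\le B\},$$

$$F_\eta(U,x,B)=c\cdot x+B+\mathsf E_\pi[h_q(U,x,B)].$$

Let $\gamma_\eta\ge1$ be the least number such that, for every instance and plan,

$$\min_{S\subseteq U}f(S)\le\gamma_\eta F_\eta(U,x,B).$$

By (1), $f(\emptyset)\le\lambda F_\eta(U,x,B)$. Hence $\gamma\le\gamma_\eta\le\lambda$. Since $\gamma_\eta$ is nondecreasing in $\eta$, the limit $\bar\gamma=\lim_{\eta\downarrow0}\gamma_\eta$ exists.

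**Theorem 3** (Size-Independent Samples). *Let $\epsilon\in(0,1/2]$.*

*(a) For every class and every $\eta\in(0,1]$, some algorithm with $\lceil K_1(\lambda/\epsilon^2)\ln(\lambda/(\epsilon\eta))\rceil$ samples has ratio $(1+\epsilon)\gamma_\eta$ on all instances.*

*(b) Suppose that Properties 1 and 3 hold and $N\ge1$. If an $N$-sample algorithm has ratio $\rho$ on all instances, then $\rho\ge\gamma_\eta-\epsilon$ for $\eta=(\epsilon/(5\lambda^2N))^{4N+8}$.*

*Consequently, under Properties 1 and 3, the infimum of the ratios attainable with size-independent samples is $\bar\gamma$.*

For such a class, size-independent samples give ratios arbitrarily close to $1$ exactly when $\bar\gamma=1$. Parts (a) and (b) also agree quantitatively. For fixed $\lambda$ and $\epsilon$, they relate $N$ to $\ln(1/\eta)$ up to a factor $O(\ln N)$.

**Corollary 1.** *The infima of the attainable ratios are as follows. In the first four rows, second-stage prices may depend on the scenario. In the last row, they equal $\lambda c$.*

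| Problem | Size-independent samples | Polylogarithmic samples |
|---|---|---|
| Supermodular $q$ (diminishing returns) | $\lambda$ | $1+\ln\lambda$ |
| Spanning tree | $\lambda$ | $1+\ln\lambda$ |
| Facility location with scenario-dependent metric and clients, $\lambda\ge5$ | $\lambda$ | $1+\ln\lambda$ |
| Steiner tree | $\lambda$ | $\lambda$ |
| Hitting a random family of sets of size at most $k$ (vertex cover if $k=2$) | $\min(\lambda,k)$ | at most $\min(\lambda,k)$ |

### 3.1. Scope of the Results

The thresholds are unchanged if we ask for success with probability $1-\delta$ for arbitrarily small fixed $\delta$. Property 2 cannot be dropped from Theorem 2(b). Both facts are proved in the appendix.

Our lower bounds apply to SAA, but our algorithm is not SAA, and we claim no bound on its running time. Facility location in a fixed metric and Steiner tree with uniform inflation lack Property 1, so only parts (a) apply to them.

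## 4. Preliminaries and Main Techniques

A *cut* for $q$ is a pair $(\alpha,g)$ with $\alpha\ge0$, $0\le g\le\lambda c$, and $\alpha-g(S)\le q(S)$ for all $S$. The three lemmas of this section are proved in the appendix.

**Lemma 1.** *For every scenario $q$ and plan $(U,x,B)$, there are a cut $(\alpha,g)$, a number $\tau\in[0,\lambda]$ and a set $D\subseteq V\setminus U$ such that*

$$h_q(U,x,B)\le\alpha-g\cdot x-\tau B,\qquad c(D)\le B/\eta,\qquad g_i\le\tau c_i\ \text{ for }i\notin U\cup D.$$

**Lemma 2.** *For all $V$, $c$ and every plan, there is a random set $S\subseteq U$ such that*

$$\mathsf E[c(S)+q(S)]\le\gamma_\eta\,(c\cdot x+B+h_q(U,x,B))$$

*for every $q$ with $(V,c,q)\in\mathcal Q$. If $U=V$, then $\gamma_\eta$ may be replaced by $\gamma$.*

A *retrieval scheme* of length $L$ over a finite abelian group $G$ has a finite query set $\mathcal Z$, a finite alphabet $\Sigma$, and an encoding $E_\sigma:\mathcal Z\to\Sigma$ of each $\sigma\in G^L$. For each $j\in[L]$, it has a permutation $\iota_j$ of $\mathcal Z$ and maps $\phi_{j,z},\psi_{j,z}:\Sigma\to G$ with

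$$\phi_{j,z}(E_\sigma(z))+\psi_{j,z}(E_\sigma(\iota_jz))=\sigma_j\qquad\text{for all }\sigma,z. \tag{2}$$

This is two-server private information retrieval with additive reconstruction.

**Theorem 4** (Grolmusz 2000). *There is $K_0>0$ such that, for all large $h$, some family of at least $\exp(K_0\ln^2h/\ln\ln h)$ subsets of $[h]$ has the following property. Every member has size divisible by $6$, and no intersection of two distinct members does.*

The next lemma is the construction of Dvir and Gopi (2016), in a simplified form close to that of Alon et al. (2024).

**Lemma 3.** *For all large $h$, there is a retrieval scheme over $\mathbb F_3$ with $|\mathcal Z|=2^{h^2}$, $|\Sigma|=3^{h^2+1}$ and $L\ge\exp(K_0\ln^2h/\ln\ln h)$.*

The theorems follow from three claims, which are proved in Section 6.

**Claim 1.** Let $\epsilon\le1/10$. From $O((\lambda/\epsilon^2)\ln(\lambda/(\epsilon\eta)))$ samples, one can find a random plan with $\mathsf E[F_\eta(U,x,B)]\le\frac{1+5\epsilon}{1-3\epsilon}Z^*$. From $O((\lambda/\epsilon^2)\ln(n\lambda/\epsilon))$ samples, one can find such a plan with $U=V$.

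**Claim 2.** Assume Properties 1 and 2. Let $\rho<\gamma$, and let $p$ be prime. There are $C,\kappa>0$ such that the following holds for every retrieval scheme over $\mathbb F_p$. Any algorithm with ratio $\rho$ on all instances with at most $(2|\mathcal Z||\Sigma|)^C$ items uses at least $\kappa L$ samples.

**Claim 3.** Assume Properties 1 and 3, and let $\epsilon,N,\eta$ be as in Theorem 3(b). If an $N$-sample algorithm has ratio $\rho\le\lambda$ on all instances, then $\min_{S\subseteq U}f(S)\le(\rho+\epsilon)F_\eta(U,x,B)$ for every instance and plan.

**Remark 1** (On Claim 1). All unnamed items share the single variable $B$. An item receives its own variable only after a cut singles it out. This sharing removes the dependence on $n$.

**Remark 2** (On Claims 2 and 3). Each hard scenario consists of many copies of a scenario from a gap instance. A hidden integral solution supplies these copies in the proportions prescribed by the relaxation, so its cost is close to the relaxed value. An algorithm that has not found this solution supplies each copy with a set that is independent, or nearly independent, of the scenario. It therefore pays essentially the integral value.

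## 5. Proofs of Theorems 2 and 3

For parts (a), apply Claim 1 with $\epsilon/12$ in place of $\epsilon$, and round the plan by Lemma 2. The rounding does not depend on $\pi$. Averaging its guarantee over $q\sim\pi$ gives the stated ratios.

For Theorem 2(b), apply Claim 2 to the scheme of Lemma 3 with $h=\lfloor(\ln n)^{1/3}\rfloor$. The instances have $\exp(O(h^2))$ items, which is at most $n$ when $n$ is large. Also, $\ln(\kappa L)\ge K_2(\ln\ln n)^2/\ln\ln\ln n$ for large $n$.

Theorem 3(b) follows from Claim 3 if $\rho\le\lambda$, and from $\gamma_\eta\le\lambda$ otherwise. Since $\gamma_\eta\ge\bar\gamma$ and $\epsilon$ is arbitrary, every size-independent ratio is at least $\bar\gamma$. Part (a) gives ratios arbitrarily close to $\bar\gamma$. □

## 6. Proofs of Claims 1, 2, and 3

### 6.1. Auxiliary Lemmas

Write $\ln^+y=\max(\ln y,0)$. For $a,b,w>0$, we have

$$a\ln^+(w/b)\le w+a\ln^+(a/b), \tag{3}$$

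because $\ln^+(w/b)\le\ln^+(w/a)+\ln^+(a/b)$ and $\ln^+y\le y$.

**Lemma 4.** *Let $\epsilon\le1/10$ and $\beta=\epsilon/\lambda$. Suppose that $w_{t+1}=w_t(1+\beta(a_t-1))$ and $a_t\in[0,\lambda]$ for $s\le t<r$. Then*

$$\sum_{t=s}^{r-1}w_t(1-a_t)=\frac{w_s-w_r}{\beta},\qquad\text{and, if }w_s>0,\qquad\sum_{t=s}^{r-1}(a_t-1-3\epsilon)\le\frac2\beta\ln^+\frac{w_r}{w_s}.$$

**Proof.** The first sum telescopes. For the second, $y=\beta(a_t-1)$ satisfies $|y|\le\epsilon$, so

$$\ln(1+y)\ge y-\epsilon|y|\ge\beta[(1-\epsilon)a_t-(1+\epsilon)]\ge\beta(1-\epsilon)(a_t-1-3\epsilon).$$

Sum over $t$. □

**Lemma 5.** *Let $A\subseteq[R]$ have a product distribution $p$. Let $J\subseteq[R]$ be independent of $A$ and contain each element independently with probability $\theta$. If $\varphi$ takes values in $[0,1]$ and $y=\mathsf E[\varphi(A)]>0$, then*

$$\mathsf E\,\bigl|\mathsf E[\varphi(A)\mid J,A\cap J]-y\bigr|\le y\sqrt{2\theta\ln(1/y)}.$$

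**Proof.** This is Shearer's argument followed by Pinsker's inequality. The distribution $\nu=\varphi p/y$ has relative entropy $\mathrm{KL}(\nu\|p)\le\ln(1/y)$. Write this entropy as $\sum_rd_r$ by the chain rule.

Because $p$ is a product distribution, convexity shows that conditioning on fewer earlier coordinates can only decrease the $r$th term. The marginals on $J$ therefore satisfy $\mathrm{KL}(\nu_J\|p_J)\le\sum_{r\in J}d_r$, whose mean is at most $\theta\ln(1/y)$.

For fixed $J$, the quantity to be bounded equals $y\|\nu_J-p_J\|_1$, which is at most $y\sqrt{2\,\mathrm{KL}(\nu_J\|p_J)}$. Apply Jensen's inequality. □

### 6.2. Proof of Claim 1

**The algorithm.** Put $\beta=\epsilon/\lambda$ and $\nu=\beta\epsilon\eta$. Draw $N_0=\lceil2\lambda\ln(\lambda/\epsilon)\rceil$ pilot samples, and let $B_1$ be their average value of $q(\emptyset)/\lambda$. Thus $\mathsf E[B_1]\le Z^*$.

We maintain a plan $(U_t,x_t,B_t)$ and write $u_{t,i}=c_ix_{t,i}$. There are two initializations.

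- Version I starts with $U_1=V$ and $u_{1,i}=B_1/n$.
- Version II starts with $U_1=\emptyset$.

At each step $t=1,\dots,T$, draw a fresh scenario $q_t$ and take $(\alpha_t,g_t,\tau_t,D_t)$ from Lemma 1. Set $U_{t+1}=U_t\cup D_t$ and

$$B_{t+1}=B_t(1+\beta(\tau_t-1)),\qquad u_{t+1,i}=\begin{cases}u_{t,i}\,(1+\beta(g_{t,i}/c_i-1))&\text{if }i\in U_t,\\ \nu c_i&\text{if }i\in D_t.\end{cases}$$

Return the plan of a uniformly random step $t\le T$. Let $\ell_t=c\cdot x_t+B_t+h_{q_t}(U_t,x_t,B_t)$. Since $q_t$ is independent of the $t$th plan, the returned plan has expected value $\mathsf E[\sum_t\ell_t]/T$.

**Comparison with a fixed set.** For any $S\subseteq V$, Lemma 1 gives

$$\ell_t\le q_t(S)+g_t(S)+\sum_{i\in U_t}u_{t,i}(1-g_{t,i}/c_i)+B_t(1-\tau_t).$$

Sum over $t$, using the identity in Lemma 4 and the bound $\nu c(D_t)\le\beta\epsilon B_t$:

$$\sum_t\ell_t\le\sum_tq_t(S)+\sum_tg_t(S)+\frac{2B_1}\beta+\epsilon\sum_tB_t-\frac1\beta\sum_{i\in U_{T+1}}u_{T+1,i}. \tag{4}$$

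Suppose that $B_1>0$ and $S\ne\emptyset$. In Version I, Lemma 4 and (3) give, for each $i\in S$,

$$\sum_tg_{t,i}\le(1+3\epsilon)Tc_i+\frac{u_{T+1,i}}\beta+\frac{2c_i}\beta\ln^+\frac{2nc_i}{B_1}.$$

In Version II, let $\hat B=\max_{t\le T+1}B_t$, so that $\hat B\le2\sum_{t\le T}B_t$. Before the step at which $i$ is named, $g_{t,i}\le\tau_tc_i$, and we apply Lemma 4 to $B_t$. At that step, $g_{t,i}\le\lambda c_i\le2c_i/\beta$. After it, we apply Lemma 4 and (3) to $u_{t,i}$. Taking $u_{T+1,i}=0$ if $i$ is never named, we obtain

$$\sum_tg_{t,i}\le(1+3\epsilon)Tc_i+\frac{u_{T+1,i}}\beta+\frac{2c_i}\beta\Bigl(\ln^+\frac{\hat B}{B_1}+1+\ln\frac2\nu\Bigr).$$

By (3) with $w=\beta\epsilon\hat B$,

$$\frac{2c(S)}\beta\ln^+\frac{\hat B}{B_1}\le\epsilon\hat B+\frac{2c(S)}\beta\ln^+\frac{2c(S)}{\beta\epsilon B_1}.$$

Substitute these bounds in (4) and use $B_t\le\ell_t$. In both versions,

$$(1-3\epsilon)\sum_t\ell_t\le\sum_tq_t(S)+(1+3\epsilon)Tc(S)+\frac2\beta\bigl(B_1+\Lambda c(S)\bigr), \tag{5}$$

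where

$$\Lambda=\ln^+\frac{2nc(S)}{B_1}\ \text{ in Version I},\qquad\Lambda=1+\ln\frac2\nu+\ln^+\frac{2c(S)}{\beta\epsilon B_1}\ \text{ in Version II}.$$

For $S=\emptyset$, inequality (5) without the $\Lambda$ term follows directly from (4), even if $B_1=0$.

**The pilot samples.** Let $S^*$ be optimal. If $S^*=\emptyset$, we use (5) with $S=\emptyset$. Otherwise, $q(\emptyset)-q(S^*)$ lies in $[0,\lambda c(S^*)]$ and has mean at least $c(S^*)$. Hence $\Pr[q(\emptyset)\ge c(S^*)/2]\ge1/(2\lambda)$.

It follows that $B_1\ge c(S^*)/(2\lambda N_0)$ with probability at least $1-\epsilon/\lambda$. On this event, use (5) with $S=S^*$. Then $\Lambda\le\Lambda_0$ for a known number $\Lambda_0$, which is $O(\ln(n\lambda/\epsilon))$ in Version I and $O(\ln(\lambda/(\epsilon\eta)))$ in Version II. Off this event, use $S=\emptyset$ and $f(\emptyset)\le\lambda Z^*$. The $q_t$ are independent of the pilot samples, so

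$$(1-3\epsilon)\frac{\mathsf E[\sum_t\ell_t]}T\le(1+4\epsilon)Z^*+\frac{2(1+\Lambda_0)}{\beta T}Z^*.$$

Choose $T=\lceil2(1+\Lambda_0)/(\beta\epsilon)\rceil$. □

### 6.3. Proof of Claim 2

**The gap instance.** Choose an instance $(V,c,\pi)$ and $x\in[0,1]^V$ with $Z^*>\rho F(x)$. For each $q$ in the support of $\pi$, let $\mu_q$ be a distribution attaining $\check q(x)$.

Let $G=\mathbb F_p^r$ and $P=|G|$. List $\lfloor P\mu_q(S)\rfloor$ copies of each set $S$, and pad the list with empty sets to length $P$. Item $i$ occurs at most $Px_i$ times. Add it to further sets until it occurs exactly $m_i=\max(1,\lceil Px_i\rceil)$ times. Call the resulting list $(S_{q,a})_{a\in G}$. By monotonicity,

$$A:=\frac1P\Bigl(\sum_im_ic_i+\mathsf E_\pi\sum_aq(S_{q,a})\Bigr)\le F(x)+\frac{c(V)+2^{|V|}f(\emptyset)}P.$$

Fix $r$ so large that $\rho A<Z^*$.

Let $\mathcal K=\{(i,e):i\in V,\ e\in[m_i]\}$ be the set of *slots*. For a slot $k=(i,e)$, put $i(k)=i$. Fix an order on $G$, and let $a(q,k)$ be the $e$th element $a$ with $i\in S_{q,a}$.

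Applying the given retrieval scheme to each coordinate gives a scheme over $G$ with alphabet $\Sigma^r$. We use this scheme below.

**The items.** The new items are the tuples

$$v=(k,z,\xi,b)\in\mathcal K\times\mathcal Z^{\mathcal K}\times(\Sigma^r)^{\mathcal K}\times G,$$

and $v$ costs $c_{i(k)}$. There are at most $(2|\mathcal Z||\Sigma|)^C$ of them, with $C$ independent of the scheme. The items with a given pair $(k,z)$ form a *block*. Put $W=|\mathcal Z|^{|\mathcal K|}$.

For $w\in\mathcal Z^{\mathcal K}$, let $w^{j,k}$ be $w$ with coordinate $k$ replaced by $\iota_jw_k$. For fixed $j$ and $k$, the map $w\mapsto w^{j,k}$ is a bijection. We may therefore define, for $v=(k,w^{j,k},\xi,b)$,

$$d_j(v)=b+\sum_{l\ne k}\phi_{j,w_l}(\xi_l)-\psi_{j,w_k}(\xi_k)\in G.$$

**The scenarios.** For $q$ in the support, $j\in[L]$ and $s\in G^{\mathcal K}$, define a scenario $Q_{q,j,s}$ as follows. Take disjoint copies of $q$ indexed by $(w,y)\in\mathcal Z^{\mathcal K}\times G$. An item $v$ of block $(k,w^{j,k})$ is a substitute for item $i(k)$ in the copy

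$$\bigl(w,\ a(q,k)+s_k+d_j(v)\bigr).$$

This assignment preserves costs. It is onto because $b$ is free and $m_i\ge1$. By Properties 1 and 2, the scenario belongs to $\mathcal Q$.

Given databases $\sigma=(\sigma^k)_{k\in\mathcal K}$ with $\sigma^k\in G^L$, the new instance draws $q\sim\pi$ and an independent uniform $j$, and sets $s_k=\sigma^k_j$. Denote its objective by $f_\sigma$.

**A cheap solution exists.** From each block $(k,z)$, buy the item with $b=0$ and $\xi_l=E_{\sigma^l}(z_l)$ for all $l$. By (2), the item $v$ bought from block $(k,w^{j,k})$ satisfies

$$s_k+d_j(v)=\sum_{l\in\mathcal K}\phi_{j,w_l}(E_{\sigma^l}(w_l))=:y_j(w).$$

The right side does not depend on $k$. Thus copy $(w,a+y_j(w))$ receives exactly the set $S_{q,a}$, and

$$\min f_\sigma\le WPA. \tag{6}$$

**An uninformed solution is expensive.** Fix a set $\hat S$ of new items and an index $j$. Let $s$ be uniform and independent of $q$. Write $\hat S_{k,w}$ for the part of $\hat S$ in block $(k,w^{j,k})$. Slot $k$ supplies copy $(w,y)$ exactly when

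$$y-a(q,k)-s_k\in d_j(\hat S_{k,w}).$$

Given $q$, these events are independent over $k$. Their probabilities $|d_j(\hat S_{k,w})|/P$ do not depend on $q$. Hence the set $X_{w,y}\subseteq V$ received by the copy is independent of $q$. Moreover,

$$\sum_{w,y}\mathsf E[c(X_{w,y})]\le\sum_{w,y,k}\frac{c_{i(k)}|\hat S_{k,w}|}P=c(\hat S).$$

Therefore

$$c(\hat S)+\mathsf E_{q,s}[Q_{q,j,s}(\hat S)]\ge\sum_{w,y}\mathsf E[f(X_{w,y})]\ge WPZ^*. \tag{7}$$

**The sample bound.** Choose $\sigma$ uniformly, and reveal to the algorithm the triple $(q,j,s)$ of each of its $N$ samples. Condition on these triples and on the algorithm's random choices. For each of the at least $L-N$ unseen indices $j$, the vector $(\sigma_j^k)_k$ is still uniform, so (7) applies. The other indices contribute nonnegative amounts. Thus

$$\mathsf E[f_\sigma(\hat S)]\ge(1-N/L)\,WPZ^*.$$

By (6), ratio $\rho$ requires $N\ge(1-\rho A/Z^*)L$. □

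### 6.4. Proof of Claim 3

**Parameters.** Put

$$\zeta=\frac\epsilon{5\lambda^2}\le\frac1{10},\qquad\theta=(\zeta/N)^4,\qquad R=\lceil\theta^{-N-1}\zeta^{-2}\rceil.$$

Then $\eta=\theta^{N+2}$. Using $\ln y\le y/e$, we have

$$\lambda\theta\le1,\qquad R\eta\le\frac{2\theta}{\zeta^2}\le\zeta,\qquad2\theta\ln\frac1\eta\le\frac{24\zeta^4}{N^3}\ln\frac N\zeta\le\zeta^2. \tag{8}$$

Fix an instance and a plan. Write $Z_U=\min_{S\subseteq U}f(S)$ and $\Phi=F_\eta(U,x,B)$, so that $Z_U\le f(\emptyset)\le\lambda\Phi$.

We may assume that $\eta<x_i\le1$ for all $i\in U$. Indeed, we can truncate $x$ at $1$. We can also remove from $U$ any item with $x_i\le\eta$, adding $c_ix_i$ to $B$. Neither operation increases $\Phi$ or decreases $Z_U$.

For each $q$, choose a distribution $\mu_q$ of sets $S$ with $\mathsf E[q(S)]\le h_q(U,x,B)$ whose marginals $z_{q,i}$ outside $U$ satisfy $z_{q,i}\le\eta$ and $c\cdot z_q\le B$. By monotonicity, we may take its marginals on $U$ to equal $x$.

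For $J\subseteq[R]$, let $P_{q,J}$ be the law of a tuple $\mathbf S=(S_1,\dots,S_R)$ of independent sets. For $r\in J$, the set $S_r$ has law $\mu_q$. For $r\notin J$, it is a subset of $U$ containing each $i$ independently with probability $x_i$.

The *signature* of item $i$ is $A_i=\{r:i\in S_r\}$. For $i\in U$, it has a product law $p_i$ that depends on neither $q$ nor $J$.

**The items.** Different scenarios may spend the budget on items of different prices. To serve them from a common supply, we use many scales.

Choose $H$ with $(1+1/H)^{|V|}\le1+\zeta$. Put $\Gamma=[H]^{V\setminus U}$ and $\Gamma'=[H+1]^{V\setminus U}$. For an integer vector $k$, let

$$s_k=\prod_{i\notin U}c_i^{k_i},\qquad M_k=M/s_k,$$

where $M$ will tend to infinity. With $e_i$ a unit vector, $s_{k+e_i}=s_kc_i$. There are three kinds of pools of new items.

- For $k\in\Gamma$, $i\in U$ and $A\subseteq[R]$, the *named pool* $(k,i,A)$ has $\lceil M_kp_i(A)\rceil$ items of cost $s_kc_i$.
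- For $k\in\Gamma'$ and $r\in[R]$, the *budget pool* $(k,r)$ has $\lceil M_kB\rceil$ items of cost $s_k$.
- For $k\in\Gamma'$, the *reserve pool* $k$ has items of cost $s_k$. It is so large that no scenario below uses more than a fraction $\theta$ of it.

**The scenarios.** Given $(q,J)$, take $\lfloor M_kP_{q,J}(\mathbf S)\rfloor$ disjoint copies of $(V,s_kc,s_kq)$ for every $k\in\Gamma$ and every $\mathbf S$. In such a copy, the position of item $i$ is filled from

- the named pool $(k,i,A_i)$, if $i\in U$;
- the budget pool $(k+e_i,r)$, if $i\notin U$ and $A_i=\{r\}$;
- the reserve pool $k+e_i$, otherwise.

Each pool fills its positions by a uniformly random injection, independently of the other pools. Unused items are idle.

The costs match, and the named pools are large enough by definition. The demand on budget pool $(k,r)$ is at most

$$\sum_{i\notin U}M_{k-e_i}z_{q,i}=M_k\,c\cdot z_q\le M_kB.$$

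So the scenario is well defined. By Properties 1 and 3, it belongs to $\mathcal Q$.

The *null instance* draws $q\sim\pi$ and puts each $r$ in $J$ independently with probability $\theta$. *Instance $r$* does the same, except that it always puts $r$ in $J$.

From now on, we divide all costs in these instances by $M|\Gamma|$. The floors and ceilings then cause errors $o(1)$ as $M\to\infty$, uniformly over all first-stage sets.

**A cheap solution exists.** In instance $r$, buy every named pool with $r\in A$ and every budget pool $(k,r)$. This costs at most $c\cdot x+(1+\zeta)B+o(1)$.

A copy of type $\mathbf S$ receives all of $S_r$ except the items $i\notin U$ with $|A_i|\ge2$. An item $i\notin U$ is lost in this way with probability at most $z_{q,i}R\eta$. Since $r\in J$, the set $S_r$ has law $\mu_q$. By (1) and (8), the optimum of instance $r$ is at most

$$(1+2\lambda\zeta)\Phi+o(1). \tag{9}$$

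**Every solution is expensive in the null instance.** Fix a first-stage set $\hat S$. A reserve item is used with probability at most $\theta$. So is an item of budget pool $(k,r)$, because its use requires $r\in J$. Since $\lambda\theta\le1$, deleting all such items from $\hat S$ does not increase its expected cost. Assume that they have been deleted.

Let $\varphi_{k,i}(A)$ be the fraction of pool $(k,i,A)$ that lies in $\hat S$, or $0$ if the pool is empty. Let $y_{k,i}=\mathsf E_{p_i}[\varphi_{k,i}]$. The first-stage cost is at least the average of $c\cdot y_k$ over $k\in\Gamma$.

A copy of scale $k$ and type $\mathbf S$ receives the items $i\in U$ independently, with probabilities $\varphi_{k,i}(A_i)$. Now draw $\mathbf S\sim P_{q,J}$, and condition on $q$, $J$ and $(S_r)_{r\in J}$. The sets $A_i\setminus J$ are independent over $i$. Hence the items are still received independently, now with probabilities

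$$y'_{k,i}=\mathsf E[\varphi_{k,i}(A_i)\mid J,A_i\cap J].$$

The function $y\sqrt{\ln(1/y)}$ is increasing on $(0,\eta]$. Thus Lemma 5 and (8) give

$$\mathsf E|y'_{k,i}-y_{k,i}|\le\zeta\max(y_{k,i},\eta)\le\zeta(y_{k,i}+x_i).$$

Let $X_k\subseteq U$ be independent of $q$ and contain each $i$ independently with probability $y_{k,i}$. Couple the received set with $X_k$ item by item. By (1), the expected value of $q$ on the received set is at least

$$\mathsf E[q(X_k)]-\lambda\zeta\,c\cdot(y_k+x).$$

Also, $c\cdot y_k+\mathsf E[q(X_k)]=\mathsf E[f(X_k)]\ge Z_U$. The null cost of $\hat S$ is therefore at least

$$(1-\lambda\zeta)Z_U-\lambda\zeta\Phi-o(1)\ \ge\ Z_U-2\lambda^2\zeta\Phi-o(1). \tag{10}$$

**The samples reveal too little.** Choose $r$ uniformly and run the algorithm on instance $r$. Reveal to it the full description of each sample, including the sets $J_1,\dots,J_N$. Given this information, $r$ is uniform on $I=J_1\cap\dots\cap J_N$.

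Relative to the null law, the set $J$ of a fresh scenario then has density $|J\cap I|/(\theta|I|)$. This density has variance at most $1/(\theta|I|)$. Since $|I|-1$ is binomial with parameters $R-1$ and $\theta^N$, we have $\mathsf E[1/|I|]\le1/(R\theta^N)$. The expected $\ell_1$ distance between the two laws of $J$ is thus at most $(R\theta^{N+1})^{-1/2}\le\zeta$.

Given $J$, a fresh scenario has the same law in all the instances, and the expected recourse of any set lies in $[0,\lambda\Phi]$. By (10), the algorithm's expected cost is at least $Z_U-3\lambda^2\zeta\Phi-o(1)$. Compare this with (9) and let $M\to\infty$. Since $\rho\le\lambda$,

$$Z_U\le\rho(1+2\lambda\zeta)\Phi+3\lambda^2\zeta\Phi\le(\rho+\epsilon)\Phi.\qquad\square$$

## 7. Conclusion

Under the stated closure properties, the best ratio attainable from a small sample is the gap of a relaxation whose definition involves no sampling. A gap instance gives a lower bound for all sampling algorithms, and a rounding theorem gives a sampling algorithm.

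Two questions remain. First, how many samples are needed below $\gamma$? Claim 2 converts every better retrieval scheme into a better lower bound. A recent preprint (arXiv:2612.15483, Theorem 22) gives two-server retrieval with communication $2^{O((\ln\ln L)^2)}$. A scheme of the form (2) over a fixed prime field with that communication would raise our bound to $\exp(\exp(\Omega(\sqrt{\ln\ln n})))$. We have not verified that the protocol has this form. Second, is there a similar characterization for facility location in a fixed metric, or for Steiner tree with uniform inflation?

## Appendix. Remaining Proofs

**Proof of Lemma 1.** By linear programming duality, $\check q(x)$ is the maximum of $\alpha-g\cdot x$ subject to $g\ge0$ and $\alpha-g(S)\le q(S)$ for all $S$. By (1), lowering any $g_i>\lambda c_i$ to $\lambda c_i$ preserves feasibility. An optimal $\alpha$ lies in $[0,q(\emptyset)]$. Hence the maximum may be taken over the polytope of cuts.

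By the minimax theorem, some cut satisfies $h_q=\alpha-g\cdot x-\max_zg\cdot z$, where $z$ ranges as in the definition of $h_q$. Let $\tau\ge0$ be least such that $D=\{i\notin U:g_i>\tau c_i\}$ has $c(D)\le B/\eta$. Then $\tau\le\lambda$. If $\tau>0$, the items $i\notin U$ with $g_i\ge\tau c_i$ have total cost above $B/\eta$. The whole budget can be spent on them, so $\max_zg\cdot z\ge\tau B$. □

**Proof of Lemma 2.** Fix finitely many scenarios. Consider the game in which one player picks $S\subseteq U$, the other picks $q$, and the payoff is

$$c(S)+q(S)-\gamma_\eta(c\cdot x+B+h_q).$$

A mixed strategy of the second player is an instance. Against it, some $S$ has nonpositive expected payoff. By the minimax theorem, one distribution of $S$ works for all the chosen scenarios. Compactness of the set of distributions extends this to all scenarios. If $U=V$, then $h_q=\check q(x)$, and the argument works with $\gamma$. □

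**Proof of Lemma 3.** Let $H_1,\dots,H_L$ be the sets of Theorem 4, and let $u_j$ be the incidence vector of $H_j\times H_j$. Modulo $6$, the product $u_j\cdot u_k=|H_j\cap H_k|^2$ is $0$ if $j=k$ and lies in $\{1,3,4\}$ otherwise.

Let $\mathcal Z=\mathbb F_2^{h^2}$, $\iota_jz=z+u_j$ and $\chi_k(z)=(-1)^{u_k\cdot z}$. Over $\mathbb F_3$, define $E_\sigma(z)=\sum_k\sigma_k\chi_k(z)(1,u_k)$. Then

$$(1,-u_j)\cdot\bigl(E_\sigma(z)+E_\sigma(\iota_jz)\bigr)=\sum_k\sigma_k\chi_k(z)(1-u_j\cdot u_k)\bigl(1+(-1)^{u_j\cdot u_k}\bigr)=2\sigma_j\chi_j(z).$$

The last step holds because, for $k\ne j$, the product $u_j\cdot u_k$ is odd or is $1$ modulo $3$. Take $\phi_{j,z}(\xi)=\psi_{j,z}(\xi)=-\chi_j(z)\,(1,-u_j)\cdot\xi$. □

**Proof of Corollary 1.** Ratio $\lambda$ needs no samples. We first prove the other upper bounds by bounding the gaps.

*Supermodular recourse.* We use the Poisson-clock argument of Calinescu et al. (2007). Let $\Psi$ be nonincreasing and supermodular, and let $S'$ be a random set with marginals at most $x$. Let $X_t$ contain each $i$ independently with probability $1-e^{-tx_i}$. Then

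$$\frac d{dt}\mathsf E[\Psi(X_t)]=-\mathsf E\sum_ix_i\bigl(\Psi(X_t)-\Psi(X_t\cup\{i\})\bigr)\le-\mathsf E[\Psi(X_t)]+\mathsf E[\Psi(S')].$$

Writing $X(x)$ for $X_{\ln\lambda}$, we obtain

$$\mathsf E[\Psi(X(x))]\le\Psi(\emptyset)/\lambda+(1-1/\lambda)\,\mathsf E[\Psi(S')]. \tag{11}$$

Take $\Psi=q$, and use $q(\emptyset)\le\check q(x)+\lambda c\cdot x$. This gives $\mathsf E[f(X(x))]\le(1+\ln\lambda)\,c\cdot x+\mathsf E[\check q(x)]$, so $\gamma\le1+\ln\lambda$.

*Spanning tree.* Let $c'$ be the second-stage prices. Then $q(S)$ is the integral over $t\ge0$ of one less than the number of components of $S\cup\{e:c'_e\le t\}$. Hence $q$ is supermodular.

*Facility location.* Fix a scenario with opening prices $c'\le\lambda c$. Let the random set $S$ attain $\check q(x)$, and let $Y$ be its optimal completion, with marginals $y$. Write $\check q(x)=c'\cdot y+C$, where $C$ is the expected connection cost.

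For an outcome $O=S\cup Y$ in which facility $i$ serves $n_i$ clients, define

$$\Psi_O(X)=\sum_{i\in O:\,n_i>0}\min(c'_i,\ n_i\,d(i,X)),$$

with $d(i,\emptyset)=\infty$. This function is nonincreasing and supermodular. We have $\mathsf E[\Psi_O(\emptyset)]\le\lambda c\cdot x+c'\cdot y$. For an independent copy $O'$ of $O$, the triangle inequality gives $\mathsf E[\Psi_O(O')]\le2C$.

Open $X(x)$ in the first stage and an independent $X(y)$ in the second. Their union has the law of $X(x+y)$. Then draw $O$. For each facility that serves clients in $O$, either open it or send its clients to the member of the union nearest to it, whichever term of $\Psi_O$ is smaller. By (11), the expected total cost is at most

$$(1+\ln\lambda)(c\cdot x+c'\cdot y)+(3-2/\lambda)C.$$

For $\lambda\ge5$, we have $3-2/\lambda\le1+\ln\lambda$.

*Hitting set.* We adapt the rounding of Byrka and Srinivasan (2018). Let $\eta<1/k$ and $b=(1-k\eta)/k$. In a solution attaining $h_q$, let $y$ be the marginals of the second-stage purchase, so that $h_q=\lambda c\cdot y$. Every set to be hit contains an item with $x_i+y_i\ge b$.

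Draw $t$ uniformly from $(0,b]$. Buy $\{i:x_i\ge t\}$ in the first stage and $\{i:x_i<t\le x_i+y_i\}$ in the second. The expected cost is at most $(c\cdot x+h_q)/b$. Thus $\gamma_\eta\le k/(1-k\eta)$. Taking $\eta$ of order $\epsilon/k$ also gives the sample bound quoted in Section 2.

*Lower bounds for the first three rows.* Let $\mathcal P$ be the following class. The nonidle items are partitioned into parts, and the items of a part have equal cost. The recourse charges $\lambda$ times that cost for each part that $S$ misses. This class has all three closure properties.

Take one part of $\lceil1/\eta\rceil$ unit-cost items and the plan $(\emptyset,0,1)$. Then $F_\eta=1$ and $f(\emptyset)=\lambda$, so $\bar\gamma(\mathcal P)=\lambda$.

Next, partition $km$ unit-cost items uniformly at random into $m$ parts of size $k$. The vector $x\equiv1/k$ has $F(x)=m$. A set of size $tm$ has $f(S)/m=t+\lambda(1-t/k)^k+o(1)$, uniformly as $m\to\infty$. Letting $k\to\infty$ gives

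$$\gamma(\mathcal P)\ge\min_{t\ge0}(t+\lambda e^{-t})=1+\ln\lambda.$$

The functions in $\mathcal P$ are supermodular. They arise in facility location by placing each part with one client at its own remote point, placing the idle facilities at another, and using prices $\lambda c$.

For spanning trees, represent item $i$ by an edge from a root to a vertex $v_i$. Its later price is $\lambda c_i$, or $0$ if the item is idle. All other edges cost $\lambda c(V)$ in both stages, except that edges inside a part are free in the second stage. A solution that buys one of these other edges in advance is no better than $\emptyset$. Hence the lower bounds for $\mathcal P$ transfer, with $O(n^2)$ items.

*Lower bounds for the last two rows.* Partition $km$ unit-cost items uniformly at random into $k$ parts of size $m$, and let

$$q(S)=\lambda\min_{\text{parts }D}|D\setminus S|. \tag{12}$$

Again $x\equiv1/k$ has $F(x)=m$. If $|S|=tkm$, each $|D\setminus S|$ has mean $(1-t)m$ and variance at most $m$. Hence $f(S)\ge tkm+\lambda(1-t)m-\lambda k\sqrt m$, and the gap is at least $\min(\lambda,k)-o(1)$.

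Function (12) is the recourse for hitting all sets that have one element in each part. The hitting-set class has Properties 1 and 3, so Theorem 3 and $\bar\gamma\ge\gamma$ give the last row.

For Steiner tree, let the items be the unit-cost edges of a connected two-terminal multigraph. Let $q(S)$ be $\lambda$ times the least number of edges outside $S$ on a path between the terminals. Series composition and parallel edges give Properties 1 and 2. This class contains (12) for every $k$, so its gap is $\lambda$.

To realize it in a fixed complete graph, take two terminals and $n$ disjoint unit-cost edges with later price $\lambda$. All other edges cost $\lambda n$ in both stages, except that an edge is free in the second stage if its endpoints coincide in the scenario's multigraph. As before, these other edges are never worth buying in advance. □

**Proofs for Section 3.1.** By Markov's inequality, an algorithm of ratio $\rho$ is $(1+\epsilon)\rho$-approximate with probability at least $\epsilon/(1+\epsilon)$. Repeat it $O(\epsilon^{-1}\ln(1/\delta))$ times, and use Theorem 1 with fresh samples to choose among the outputs and $\emptyset$. This gives high probability with an overhead independent of $n$.

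Conversely, in our hard instances the cost of $\emptyset$ has a known upper bound. It is $\lambda WPA$ in Claim 2 and, after normalization, $\lambda\Phi$ in Claim 3. Replace by $\emptyset$ any output whose first-stage cost exceeds this bound. Every output then costs at most twice the bound. Both proofs therefore apply to an algorithm that is $\rho$-approximate with probability $1-\delta$, with $\rho+2\lambda\delta$ in place of $\rho$.

Finally, consider the class of quadratic functions $q(S)=q(\emptyset)+\mathbf 1_S^\top M\mathbf 1_S$ satisfying (1), with $M$ symmetric. It has Property 1. Random partitions into pairs show that its gap is at least $2-1/\lambda$.

By (1), $\sum_j|M_{ij}|\le2\lambda c_i$, so the matrix $(M_{ij}/\sqrt{c_ic_j})$ has norm at most $2\lambda$. Take $O((\lambda^2/\epsilon^2)\ln(n\lambda/\epsilon))$ samples. By the matrix Hoeffding inequality (Tropp 2012), the sample mean of this matrix is within $\epsilon$ of its expectation in norm, except with probability $\epsilon/\lambda$. This remains true after conditioning on any one sample.

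On success, the sample-average objective $\hat f$ estimates $f(S)-f(\emptyset)$ within $\epsilon c(S)$ for every $S$. On failure, the SAA solution costs at most $\hat f(\emptyset)+f(\emptyset)$, which contributes at most $2\epsilon Z^*$ in expectation. Thus SAA has ratio $1+O(\epsilon)$ from logarithmically many samples, although $\gamma>1$ when $\lambda>1$. □
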